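# Estimating Mixed Latent Tree Models: Parameters Can Be Harder than Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment estimators for latent tree models with continuous and discrete leaves are known to be asymptotically normal. We determine how accurately each latent class probability and each inner edge correlation can be estimated from $n$ samples. We consider a given tree with $m$ leaves and bounded degree, binary latent variables, non-degenerate edges, and unknown leaf distributions satisfying a bounded variation condition.

Each branch at a latent node carries some information about that node. The error of a class probability is governed by a product of three such informations, and the error of an edge correlation by a product of two. Our lower bounds hold for each individual model, at nodes whose adjacent leaves, if any, have bounded likelihood ratios. A near-linear time estimator attains them up to constants beyond an explicit initial sample size, with the informations computed after a slight damping of the inner edges. The damping can be dropped once $n$ exceeds a polynomial in $m$.

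On balanced trivalent trees with edge correlation $\theta<1/\sqrt2$, put $\gamma=\log_2(1/(2\theta^2))$. The structure can then be learned from $O(m^{2\gamma}\log m)$ samples, whereas the central class probability requires order $m^{3\gamma}$ samples even when the structure is given.

**Keywords:** Branch information, Latent variables, Minimax rate, Mixed latent tree, Parameter estimation

## 1. Introduction

Latent tree models explain the dependence among many observed variables by a hierarchy of unobserved ones (Zhang, 2004). Zhou, Wang and Guo (2020) studied mixed latent tree models, whose leaves may be discrete or continuous. For binary latent variables, they showed that an information distance is additive along paths, and used it to learn the structure. On a given tree they estimated the parameters from moments of three leaves, and proved asymptotic normality. Their simulations suggest that additional leaves improve the accuracy. Their theorem leaves open how the error grows with depth, and whether another method could do much better.

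Estimation from three leaves goes back to Pearl and Tarsi (1986) and Chang (1996), and Mossel and Roch (2006) showed that polynomially many samples suffice for it in nonsingular models. Sharper results are known in the Kesten–Stigum regime, which for trivalent trees means edge correlations above $1/\sqrt2$. In that regime, Mossel, Roch and Sly (2013) estimated the edge lengths of balanced Gaussian and reversible models to constant accuracy from $O(\log^2m)$ samples. Clancy, Lyu and Roch (2025a,b) analysed maximum likelihood for symmetric binary models deep inside it. These sharper results concern edge lengths. They do not cover class probabilities that vary from node to node, which are the main output of a latent class analysis. For two-state hidden Markov chains near independence, Abraham, Gassiat and Naulet (2023) found that different parameters have different minimax rates. We know of no corresponding result for trees.

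This paper makes three contributions, for binary latent variables and under the assumptions of Section 2.

First, we attach an information $I\in(0,1]$ to every branch of a latent node. Let $I_1,I_2,I_3$ be the three largest values at a node. Its class probability cannot be estimated with error of smaller order than $(nI_1I_2I_3)^{-1/2}$, even if the rest of the tree is known. For an edge correlation, the bound involves only two informations. Both bounds require the leaves adjacent to the nodes concerned, if any, to have bounded likelihood ratios.

Second, we give one estimator that attains both rates up to constants on a given tree of any shape. Its guarantee uses the informations of a slightly damped model and needs an initial sample size. It requires neither a parametric form for the leaves nor a Kesten–Stigum condition.

Third, we show that parameter estimation can be polynomially harder than structural learning. On balanced trees with weak edges, its sample exponent is at least $3/2$ times as large. On these trees, any estimator of the central class probability that uses only three leaves loses a further factor of order $m^3$.

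Several ingredients are known. The moment identities are those of Pearl and Tarsi (1986) and Zwiernik and Smith (2012). Measuring deep edges through reconstructed ancestors is due to Mossel (2004), and Mossel et al. (2013) do it with estimated weights. We compare channels in the less-noisy order (Makur and Polyanskiy, 2018), which Gu, Roozbehani and Polyanskiy (2020) applied to broadcasting on trees. Our estimator learns nonlinear summaries of branches from contingency tables, without first estimating any parameter. A permutation argument allows it to reuse the same sample at every depth.

Section 2 gives the notation and assumptions. Section 3 states the lower bounds, and Section 4 presents the estimator and its guarantee. Section 5 compares parameter estimation with structural learning. The proofs are in the appendices.

## 2. Preliminaries

Let $T$ be a tree with $m$ leaves. Each leaf $i$ carries a real observed variable $X_i$, and each internal node $v$ carries a latent variable $Z_v\in\{0,1\}$. The joint law is Markov with respect to $T$. We observe $n$ independent copies of the leaves. An edge between two latent nodes is called *inner*. Put

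$$p_v=P(Z_v=1),\qquad \xi_v=\frac{Z_v-p_v}{\sqrt{p_v(1-p_v)}},\qquad s_v=\mathrm E\xi_v^3,\qquad \rho_{vw}=\mathrm E\xi_v\xi_w .$$

The information distance of Zhou et al. (2020) is $-\log|\rho_{vw}|$. We write $\xi_v(z)$ for the value of $\xi_v$ when $Z_v=z$. Then

$$p_v=\frac12-\frac{s_v}{2\sqrt{4+s_v^2}},\qquad \mathrm E[f\mid Z_v]=\mathrm Ef+\xi_v\,\mathrm E[f\xi_v] \tag{1}$$

for every integrable $f$. The table of an inner edge is

$$P(Z_v=z,Z_w=z')=P(Z_v=z)P(Z_w=z')\big(1+\rho_{vw}\xi_v(z)\xi_w(z')\big). \tag{2}$$

The model is therefore determined by the class probabilities $p_v$, the inner correlations, and the conditional laws of the leaves. These are defined up to exchanging the two states of each latent variable.

Fix $\kappa\in(0,1/2)$ and $\Delta\ge3$. We make three assumptions.

**(A1)** Every latent node has degree between $3$ and $\Delta$.

**(A2)** Every $p_v$ lies in $[\kappa,1-\kappa]$. On every inner edge, $|\rho_{vw}|\ge\kappa$, and all transition probabilities in both directions are at least $\kappa$.

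**(A3)** For a leaf $i$ adjacent to $v$, the posterior $g_i(x)=P(Z_v=1\mid X_i=x)$ has a version with total variation at most $1/\kappa$, and $\mathrm{Var}\,g_i(X_i)\ge\kappa$.

The variation is at most $1$ for a binary leaf and at most $2$ for a conditional Gaussian leaf. Assumption (A3) imposes no moment condition, and it allows a leaf to be uncorrelated with its parent.

Throughout, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\Delta$ and may change from line to line.

## 3. Lower Bounds for Mixed Latent Tree Models

### 3.1 Branch Information

A *branch* at a latent node $v$ is a component of $T-v$. For a neighbor $w$ of $v$, let $B(v,w)$ be the set of leaves in the branch containing $w$. Define the *branch information*

$$I(v,w)=\mathrm E\Big[\big(\mathrm E[\xi_v\mid X_{B(v,w)}]\big)^2\Big].$$

It is the largest squared correlation between $Z_v$ and a function of the leaves in that branch. For a latent node $v$, let

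$$\Lambda_v=\text{the product of the three largest values of } I(v,\cdot).$$

For an inner edge $(v,w)$, let $I_1\ge I_2$ be the two largest informations at $v$ among the branches not containing $w$. Define $I_1'\ge I_2'$ at $w$ in the same way, and put

$$\Xi_{vw}=\min(I_1,I_1')\,\min(I_2,I_2').$$

For $\delta\in(0,1/2]$, the *damped model* multiplies every inner correlation in (2) by $1-\delta$. It keeps the class probabilities and the conditional laws of the leaves. We write $I_\delta$, $\Lambda_v^\delta$ and $\Xi_{vw}^\delta$ for the quantities above in the damped model.

### 3.2 Lower Bounds for Individual Parameters

Call a latent node $v$ *regular* if every adjacent leaf satisfies $\kappa\le g_i(X_i)\le1-\kappa$ almost surely. A node with no adjacent leaf is always regular, whatever the types of the leaves elsewhere.

**Theorem 1** *Let $\mathcal M$ satisfy (A1)–(A3), and let $n\ge1$ and $t>0$.*

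*(a) If $v$ is regular, there is a model $\mathcal M'$ with the following property. Every estimator of $\min(p_v,1-p_v)$ has error at least*
$$c\min\Big\{1,\sqrt{t/(n\Lambda_v)}\Big\}$$
*with probability at least $e^{-t}/4$, under $\mathcal M$ or under $\mathcal M'$.*

*(b) If $(v,w)$ is an inner edge with both ends regular, the same holds for $|\rho_{vw}|$, with $\Xi_{vw}$ in place of $\Lambda_v$.*

*In both cases $\mathcal M'$ has the same tree, satisfies (A1)–(A3) with $\kappa/2$, and differs from $\mathcal M$ only on edges incident to the nodes concerned.*

The reason for the triple product is that $p_v$ can be changed without changing the joint law of any two branches at $v$. Only interactions among at least three branches reveal it.

## 4. Parameter Estimation for Mixed Latent Tree Models

In this section the tree is given.

### 4.1 Parameter Representation

Let $\varphi_1,\varphi_2,\varphi_3$ be centered functions of three different branches at $v$, and put $\alpha_j=\mathrm E\varphi_j\xi_v$. Conditional independence and (1) give

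$$\mathrm E\varphi_j\varphi_k=\alpha_j\alpha_k\quad(j\ne k),\qquad \mathrm E\varphi_1\varphi_2\varphi_3=\alpha_1\alpha_2\alpha_3\,s_v. \tag{3}$$

These equations determine $s_v$, and hence $p_v$. To reach the rate of Theorem 1, we need functions of unit variance whose $\alpha_j^2$ are comparable to the branch informations. The best such functions depend on all the unknown parameters in the branch. We learn substitutes for them from the leaves upward.

### 4.2 Parameter Estimation Algorithm

A *column* is a vector with one entry per observation. We write $P_n$ and $\mathrm E_n$ for empirical probabilities and means, and $\|f\|=(\mathrm E_nf^2)^{1/2}$.

The algorithm takes $\delta\in(0,1/2]$ and $\tau\in(0,1]$ as inputs. Set

$$b=\frac{2+\log(1/\tau)}{\delta},\qquad L=\lceil C_1/\delta\rceil,\qquad \zeta=c_1\delta,\qquad \lambda=\tau b^{-K_0}.$$

The constants $c_1,C_1,K_0$ and an integer $L_0\le L$ depend only on $\kappa$ and $\Delta$. We use four operations.

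- $\mathrm{cut}_L(X_i)$ records the cell containing $X_i$. The cells are the empirical quantiles of orders $1/L,\dots,(L-1)/L$, taken as single points, and the open intervals they determine.
- $\mathrm{pool}(U)$ replaces every value of $U$ with frequency below $\lambda$ by the most frequent value.
- $\mathrm{canon}(U,U')$ is a function $\varphi$ of $U$, with $\mathrm E_n\varphi=0$ and $\|\varphi\|=1$, that has the largest empirical correlation with a function of $U'$. It is obtained from a singular value decomposition of their contingency table.
- $\mathrm{round}(\varphi)$ rounds toward zero onto the grid $\{0\}\cup\{\pm\zeta(1+\zeta)^j:j\ge0\}$.

Ties and signs are resolved by fixed rules that do not depend on the order of the observations. Undefined quantities are set to zero.

For each branch, the algorithm builds a finite-valued *summary* $U_{vw}$ and a list $\mathcal F(v,w)$ of boundedly many real *scores*.

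**Algorithm 1: Parameter Estimation by Branch Summaries**

1. For a leaf $i$ adjacent to $v$, put $U_{vi}=\mathrm{pool}(\mathrm{cut}_L(X_i))$ and $U_i^0=\mathrm{pool}(\mathrm{cut}_{L_0}(X_i))$. Let $\mathcal F(v,i)$ consist of the empirically centered indicators of the values of $U^0_i$.

2. Process the ordered inner edges $(v,w)$ by increasing $|B(v,w)|$. For each neighbor $u\ne v$ of $w$:
   - If $u$ is a leaf, put $R_u=U_{wu}$ and add $\mathcal F(w,u)$ to $\mathcal F(v,w)$.
   - If $u$ is latent, take a fixed neighbor $u'\notin\{u,v\}$ of $w$. Add $\varphi_u=\mathrm{canon}(U_{wu},U_{wu'})$ to $\mathcal F(v,w)$, and put $R_u=\mathrm{round}(\varphi_u)$.

   Put $U_{vw}=\mathrm{pool}((R_u)_{u\ne v})$.

3. At each latent $v$, select one score per branch. For the branch of $w$, maximize $|\mathrm E_n\varphi\varphi'|$ over $\varphi\in\mathcal F(v,w)$ and all scores $\varphi'$ of the other branches at $v$, and keep $\varphi$.

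4. Write $r_{jk}=\mathrm E_n\varphi_j\varphi_k$ for selected scores. Rank branch $j$ by $|r_{jk}r_{jl}/r_{kl}|$, where $k,l$ are any two other branches at $v$. Number the branches in decreasing order and put
$$\hat\alpha_1=\Big|\frac{r_{12}r_{13}}{r_{23}}\Big|^{1/2},\qquad \hat\alpha_j=\frac{r_{1j}}{\hat\alpha_1}\ \ (j>1),\qquad \hat s_v=\frac{\mathrm E_n\varphi_1\varphi_2\varphi_3}{\hat\alpha_1\hat\alpha_2\hat\alpha_3}.$$
Compute $\hat p_v$ from (1) and truncate it to $[\kappa,1-\kappa]$.

5. For an inner edge $(v,w)$, let $A,B$ be the two highest ranked branches at $v$ not containing $w$, in that order. Define $A',B'$ at $w$ likewise. Put
$$\hat\rho_{vw}=\mathrm{sign}(r_{AA'}\hat\alpha_A\hat\alpha_{A'})\,\min\Big\{1,\Big|\frac{r_{AB'}r_{BA'}}{r_{AB}r_{A'B'}}\Big|^{1/2}\Big\}.$$

6. For a leaf $i$ adjacent to $v$, take a branch $j\in\{1,2\}$ other than that of $i$. Estimate $P(X_i\in D\mid Z_v=z)$ by
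$$\hat P_{i,z}(D)=P_n(X_i\in D)+\frac{z-\hat p_v}{\sqrt{\hat p_v(1-\hat p_v)}}\cdot\frac{\mathrm E_n[1\{X_i\in D\}\varphi_j]}{\hat\alpha_j},$$
truncated to $[0,1]$.

### 4.3 Finite Sample Bound

**Theorem 2** *Assume (A1)–(A3). Let $\eta\in(0,1/2)$ and $0<\tau\le\min_{v,w}I_\delta(v,w)$. There is a constant $K=K(\kappa,\Delta)$ such that the following holds whenever*

$$n\ge b^K\tau^{-2}\log(m/\eta). \tag{4}$$

*There are an event $\mathcal E$ of probability at least $1-\eta$ and a labeling of the latent states, depending on the sample, with this property. For every $t\ge1$, each of the bounds*

$$|\hat p_v-p_v|\le C\sqrt{\frac{t}{n\Lambda_v^\delta}},\qquad |\hat\rho_{vw}-\rho_{vw}|\le C\sqrt{\frac{t}{n\Xi^\delta_{vw}}},$$

$$\big|\hat P_{i,z}(D)-P(X_i\in D\mid Z_v=z)\big|\le C\sqrt{\frac{t}{n\Lambda_v^\delta}}$$

*holds on $\mathcal E$ outside an event of probability at most $e^{-t}$. Here $v$ is any latent node, $(v,w)$ is any inner edge, $i$ is any leaf adjacent to $v$, and $D$ is any fixed Borel set.*

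Taking $t=C\log(m/\eta)$ makes the bounds simultaneous over all nodes and edges, with one set $D$ per leaf. The input $\tau$ need not be known, since one may use the smallest value allowed by (4). Under (4), Steps 1–5 take $O(mn\log n)$ operations, counting an $N\times N$ singular value decomposition as $O(N^3)$.

At regular nodes and edges, Theorems 1 and 2 have the same dependence on $n$, $t$ and the informations. Algorithm 1 performs, up to constants, as well as any estimator can perform near the damped model.

Condition (4) costs little when all parameters are wanted. Let $\tau$ equal the smallest damped information, attained at $(v,w)$. If $w$ is a leaf, then $\tau\ge4\kappa$. Otherwise every branch at $w$ not containing $v$ has damped information at most $4\tau/\kappa^2$. In both cases $\min_x\Lambda_x^\delta\le C\tau^2$. So, apart from the factor $b^K\log(m/\eta)$, condition (4) holds as soon as all the bounds on class probabilities are informative.

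With more data, the damping can be removed.

**Corollary 3** *Assume (A1)–(A3) and $n\ge m^{C}\log(m/\eta)$. For suitable $\delta$ and $\tau$, depending only on $m,\kappa,\Delta$, the bounds of Theorem 2 hold with $\Lambda_v$ and $\Xi_{vw}$ in place of $\Lambda_v^\delta$ and $\Xi_{vw}^\delta$.*

## 5. Comparison with Structural Learning

Fix $\theta\in(0,1)$ and put $\gamma=\log_2(1/(2\theta^2))$. Constants may now also depend on $\theta$.

Let $\mathcal C_m$ be the class of models with $m$ leaves that satisfy (A2) and (A3), in which all latent nodes have degree three and all inner correlations have absolute value at least $\theta$.

For $m=3\cdot2^h$ with $h\ge1$, let $\mathcal B_m\subset\mathcal C_m$ be the following balanced class. A central node $o$ is joined to the roots of three complete binary trees of height $h$, and the leaves are labeled arbitrarily. Every leaf has mean zero and variance one, and every edge has correlation $\theta$. The class probabilities are free within (A2).

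Below, "all parameters" means all class probabilities, all inner correlations, and the conditional probabilities of one fixed set per leaf, up to relabeling.

**Theorem 4** *Let $\varepsilon\in(0,1)$ and $\eta\in(0,1/2)$.*

*(a) On $\mathcal C_m$, with the tree given, Algorithm 1 estimates all parameters within $\varepsilon$, with probability at least $1-\eta$, provided that*
$$n\ge C\varepsilon^{-2}\log(m/\eta)\ \text{ if }\theta>1/\sqrt2,\qquad n\ge C\varepsilon^{-2}m^{3\gamma}\log(m/\eta)\ \text{ if }\theta<1/\sqrt2 .$$
*In the second case, $n\ge C\varepsilon^{-2}m^{3\gamma}$ suffices for any single class probability, with probability at least $0.9$.*

*(b) Let $\theta<1/\sqrt2$. The tree of a model in $\mathcal B_m$ can be recovered, with probability at least $1-\eta$, from $Cm^{2\gamma}\log(m/\eta)$ samples.*

*(c) Let $\theta<1/\sqrt2$, let $\kappa$ be sufficiently small in terms of $\theta$, and let $\varepsilon\le c$. Suppose that $n\le c\varepsilon^{-2}m^{3\gamma}$. Then every estimator of $\min(p_o,1-p_o)$, even with the tree given, has error at least $\varepsilon$ with probability at least $1/5$ for some model in $\mathcal B_m$. This holds for every prescribed mixture of binary and conditional Gaussian leaves.*

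*(d) For estimators that use only three fixed leaves, the conclusion of (c) holds for $n\le c\varepsilon^{-2}m^{3\gamma+3}$. This is true for every $\theta\in(0,1)$, under the same conditions on $\kappa$ and $\varepsilon$.*

For example, take $\theta=1/2$, so that $\gamma=1$. About $m^2\log m$ samples recover the whole tree. The central class probability needs order $m^3$ samples, and this order is attained. A three-leaf method, such as the moment estimator of Zhou et al. (2020) for the root, needs at least order $m^6$.

The information distances alone do not determine the rates. The next example rests on the observation of Mossel (2001) that asymmetric models permit reconstruction beyond the Kesten–Stigum bound. Its constants are absolute.

**Proposition 5** *Let every latent node have degree $101$, and let all leaves lie at distance $h+1\ge2$ from a node $o$. Let all variables be binary with mean $p$, and let every edge have correlation $0.09$.*

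*If $p=1/20000$, Algorithm 1 estimates all parameters within $\varepsilon\in(0,1)$, with probability at least $1-\eta$, from $C\varepsilon^{-2}\log(m/\eta)$ samples.*

*If $p=1/2$ and $\varepsilon\le c$, estimating $\min(p_o,1-p_o)$ within $\varepsilon$ requires $c\varepsilon^{-2}(0.81)^{-3h}$ samples, in the two-point sense of Theorem 1.*

## 6. Discussion and Conclusion

Edge correlations are visible in pairs of branches, while class probabilities are visible only in triples. We have turned this distinction into matching rates, and shown that it can make parameters polynomially more expensive than structure. A correctly recovered hierarchy may therefore say almost nothing about the sizes of its highest latent classes.

The results have four limits. Theorem 2 assumes a given tree of bounded degree with binary latent variables. Its rates are damped unless Corollary 3 applies or damping is harmless, as in Theorem 4. The lower bound is not claimed at a node adjacent to a conditional Gaussian leaf, whose marginal mixture can itself identify the class probability. Finally, we have not optimized the constants or the exponent $K$.

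## Appendix A. Proof of Theorem 1

**Local perturbations.** Let $x$ be a regular latent node, let $Y$ be the variable at one of its neighbors, and put $k(Y)=\mathrm E[\xi_x\mid Y]$. The joint law of $(Z_x,Y)$ is

$$P(Z_x=z)\,P(dy)\,\big(1+\xi_x(z)k(y)\big).$$

The last factor is at least $\kappa$, and $|k|\le C$.

Move $p_x$ by at most $\varepsilon$, restandardize $\xi_x$, and multiply $k$ by a number $a$ with $|a-1|\le2\varepsilon$. For $\varepsilon\le c$, this gives a valid joint law with the same marginal for $Y$. We keep the law of the rest of the branch given $Y$. Transition probabilities on an inner edge change by $O(\varepsilon)$, and its correlation is multiplied by $a$. A leaf posterior undergoes an affine map with slope $1+O(\varepsilon)$. Hence the assumptions hold with $\kappa/2$.

Let the *core* be $\{v\}$ in part (a) and $\{v,w\}$ in part (b). Let $j$ range over the branches leaving the core, and let $x(j)$ be the core node to which $j$ is attached. Put $\ell_j=\mathrm E[\xi_{x(j)}\mid\text{leaves of }j]$ and $I_{[j]}=\mathrm E\ell_j^2$.

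Let $\mu$ be the product of the marginal laws of the leaves of these branches. The density of all the leaves with respect to $\mu$ is

$$q=\mathrm E_{\rm core}\prod_j(1+\xi_{x(j)}\ell_j)=\sum_S M_S\prod_{j\in S}\ell_j,\qquad M_S=\mathrm E\prod_{j\in S}\xi_{x(j)}.$$

Each factor is at least $\kappa$, so $q\ge c$.

After a perturbation with multipliers $a_j$, the density has the same form, with coefficients $M_S'=\prod_{j\in S}a_j\cdot\mathrm E'\prod_{j\in S}\xi'_{x(j)}$. We have $|M'_S-M_S|\le C\varepsilon$. The products $\prod_{j\in S}\ell_j$ are orthogonal under $\mu$. Therefore the leaf laws satisfy

$$\chi^2(P'\Vert P)\le C\varepsilon^2\sum_{S:\,M_S'\ne M_S}\ \prod_{j\in S}I_{[j]}. \tag{5}$$

**Part (a).** Move $p_v$ away from $1/2$ by $\varepsilon$, and take every $a_j=1$. The first two moments of $\xi_v$ do not change. Only sets with $|S|\ge3$ contribute to (5), so $\chi^2\le C\varepsilon^2\Lambda_v$.

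**Part (b).** By symmetry, assume $I_2'\le I_2$. Keep $p_v$ and $p_w$, and multiply $\rho_{vw}$ by $a=1+\varepsilon$ in (2). Take $a_j=1$ for the branches at $v$. Note that $\mathrm E[\xi_v^k\xi_w]=\rho_{vw}\mathrm E\xi_v^{k+1}$.

If $I_1'\le I_1$, take $a_j=1/a$ for every branch at $w$. Then $M_S$ is unchanged whenever $S$ contains at most one branch at $w$. Every remaining product in (5) is at most $I_1'I_2'=\Xi_{vw}$.

If $I_1<I_1'$, take $a_j=1/a$ for the most informative branch at $w$, and $a_j=a$ for the other branches at $w$, which we call weak. The coefficient $M_S$ is unchanged if $S$ contains no weak branch. It is also unchanged if $S$ consists of one weak branch, alone or together with the most informative branch at $w$. Every other $S$ contains two weak branches, or a weak branch and a branch at $v$. Since $I_2'\le I_2\le I_1$, its product is at most $I_1I_2'=\Xi_{vw}$.

In both cases $\chi^2\le C\varepsilon^2\Xi_{vw}$, and $|\rho_{vw}|$ has changed by at least $\kappa\varepsilon$.

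**Conclusion.** Take $\varepsilon=c\min\{1,\sqrt{t/(n\Lambda_v)}\}$ in (a), and the analogous value in (b). The Kullback–Leibler divergence between the $n$-sample laws is then at most $n\chi^2\le t$. By the Bretagnolle–Huber inequality (Tsybakov, 2009), the two error probabilities of any test sum to at least $e^{-t}/2$. An estimator that is accurate to less than half the parameter gap yields such a test. ∎

## Appendix B. Proof of Theorem 2

### B.1 Comparison of Channels

A *channel* is a pair $W=(W_0,W_1)$ of probability laws. Put

$$J_W(p)=\int\frac{(dW_1-dW_0)^2}{p\,dW_1+(1-p)\,dW_0},\qquad \|W-W'\|=\max_z\|W_z-W'_z\|_1 .$$

If the input has prior $p$, its posterior probability has variance $p^2(1-p)^2J_W(p)$. The function $J_W(p)$ is convex in $W$ and cannot increase when the output is processed.

We write $W\otimes R$ for conditionally independent outputs, and $MW$ for a $2\times2$ stochastic matrix $M$ followed by $W$. Let $\mathcal P=[\kappa/2,1-\kappa/2]$.

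**Lemma 6**

*(a) The values $J_W(p)$, $p\in\mathcal P$, are within constant factors of each other. On $\mathcal P$, $J_{\otimes_jW^j}\le C\sum_jJ_{W^j}$.*

*(b) On $\mathcal P$, $|J_W-J_{W'}|\le C\|W-W'\|$.*

*(c) $J_{MW}(p)=(\det M)^2J_W\big((1-p)M_{01}+pM_{11}\big)$.*

*(d) If $J_W\ge J_{W'}$ on $(0,1)$, then $J_{W\otimes R}\ge J_{W'\otimes R}$ on $(0,1)$ for every channel $R$.*

**Proof** On $\mathcal P$, $J_W$ is within constant factors of $\int(\sqrt{dW_1}-\sqrt{dW_0})^2$, which is subadditive over products. This gives (a). The function $(y-x)^2/(py+(1-p)x)$ has bounded partial derivatives on the positive quadrant, which gives (b). Part (c) follows by substitution.

For (d), the expected posterior variance of the input is $e_W(p)=p(1-p)-p^2(1-p)^2J_W(p)$. We have $e_{W\otimes R}(p)=\mathrm E\,e_W(\pi)$, where $\pi$ is the posterior after observing $R$. Hence $e_W\le e_{W'}$ implies $e_{W\otimes R}\le e_{W'\otimes R}$. ∎

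### B.2 Concentration without Sample Splitting

The analysis also uses the unobserved columns $Z_v$. Let $\tilde\xi_v$ be the empirically standardized version of $Z_v$, and put $\alpha_v(f)=\mathrm E_n[f\tilde\xi_v]$.

A column is *attached* to a set of branches at $x$ if it is a function of the column $Z_x$ and the latent and observed columns in those branches, and this function commutes with permutations of the observations. Every summary $U_{vw}$, and every score in $\mathcal F(v,w)$, is such a function of the leaves in $B(v,w)$ alone.

**Lemma 7** *Let $f_1,\dots,f_k$, with $k\le\Delta$, be real columns attached to disjoint sets of branches at $x$. Let $t\ge1$. With probability at least $1-Ce^{-t}$, either one state of $Z_x$ has frequency below $\kappa/2$, or*

$$\Big|\mathrm E_n\prod_jf_j-\mathrm E_n\prod_j\mathrm E_n[f_j\mid Z_x]\Big|\le C\sqrt{\frac tn}\prod_j\|f_j\|+\frac{Ct}{n}\prod_j\|f_j\|_\infty .$$

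**Proof** By splitting into positive and negative parts, we may assume $f_j\ge0$. Condition on the column $Z_x$. The columns $f_j$ are then independent, and each is exchangeable within the two classes of observations defined by $Z_x$. Condition further on the multiset of values of each $f_j$ in each class. Within a class, the $f_j$ are now independent uniformly random arrangements of fixed lists.

A uniformly random arrangement $(Y_i)$ is negatively associated (Joag-Dev and Proschan, 1983). In particular, $\mathrm E\prod_ig_i(Y_i)\le\prod_i\mathrm Eg_i(Y_i)$ when the $g_i$ are nonnegative and all monotone in the same direction.

Consider $\exp(\beta\sum_i\prod_jf_j(i))$ for real $\beta$, where the sum runs over one class. Given all arrangements but one, this is a product of such functions. Its expectation therefore does not decrease when that arrangement is replaced by independent draws from the same list. Replace the arrangements one at a time.

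The Chernoff proof of Bernstein's inequality now applies to the sum over the class. The independent terms are bounded by $\prod_j\|f_j\|_\infty$ and have second moment at most $(2/\kappa)^k\prod_j\|f_j\|^2$. Adding the two classes proves the lemma. ∎

Let $\mathcal L$ consist of the columns $Z_v$, $U_{vw}$ and $U_i^0$. A pooled column has cell frequencies at least $\lambda$, so each $\varphi_u$ is bounded by $\lambda^{-1/2}$. Rounding therefore produces at most $C\zeta^{-1}\log(1/(\zeta\lambda))\le CK_0b^2$ values. All alphabets, before or after pooling, have size at most $N=(CK_0b^2)^\Delta$.

Since $b\ge4$, a sufficiently large $K_0$ ensures

$$N\lambda\le c_2\,\delta\tau, \tag{6}$$

where $c_2$ is as small as we wish. We choose $L_0$, $C_1$ and $c_1$ first, then $c_2$ and $K_0$, and finally $K$.

Let $\mathcal E$ be the event on which the following four statements hold.

**(E1)** The empirical table of every latent variable, and of every pair of latent variables, is within $\lambda$ of the true table.

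**(E2)** For every leaf and each state of its parent, the empirical conditional probability of every interval is within $\lambda$ of the true one.

**(E3)** For every latent $x$ and up to $\Delta$ columns $U_j\in\mathcal L$ attached to disjoint sets of branches at $x$,
$$\Big\|P_n\big((U_j)_j\mid Z_x\big)-\bigotimes_jP_n(U_j\mid Z_x)\Big\|\le\lambda .$$

**(E4)** For two such columns $U,U'$, and all empirically centered $f(U)$ and $g(U')$ of norm at most one,
$$|\mathrm E_nfg-\alpha_x(f)\alpha_x(g)|\le\lambda .$$

We claim that $P(\mathcal E)\ge1-\eta$ under (4). Statements (E1) and (E2) follow from the inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz.

For the others, apply Lemma 7 to cell indicators with $t_0=C\log(mN/\eta)$, and take a union bound over at most $(CmN)^{\Delta+1}$ cases. For (E3), multiply one indicator by $1\{Z_x=z\}$ and sum over the cells. The total error is at most $CN^\Delta\sqrt{t_0/n}$.

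For (E4), note that $\sqrt{t_0/n}\le\lambda$ and that all cell frequencies are at least $\lambda$. The error in cell $(y,y')$ is thus at most $C\sqrt{t_0/n}\sqrt{P_n(y)P_n(y')}$. By the Cauchy–Schwarz inequality, the total error is at most $CN\sqrt{t_0/n}$. Both totals are at most $\lambda$ when $K$ is large.

Let $M_{xy}$ be the true transition matrix along an inner edge. If $U\in\mathcal L$ is attached to branches at $y$ that do not contain $x$, then (E1) and (E3) give

$$\|P_n(U\mid Z_x)-M_{xy}P_n(U\mid Z_y)\|\le C\lambda. \tag{8}$$

By (A2), $|\det M_{xy}|\ge c$.

### B.3 The Summaries Retain the Information

For an ordered inner edge $(v,w)$, let $A_{vw}=P_n(U_{vw}\mid Z_w)$. Let $D_{vw}$ be the channel from $Z_w$ to the leaves $B(v,w)$ in the damped model. Data processing and Lemma 6(a) give

$$J_{D_{vw}}(p)\ge cI_\delta(v,w)\ge c\tau\qquad(p\in\mathcal P). \tag{9}$$

**Lemma 8** *On $\mathcal E$, the following hold for every latent $v$ and every neighbor $w$.*

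*(i) The channel $P_n(U_{vw}\mid Z_v)$ has $J\ge c\tau$ on $\mathcal P$.*

*(ii) If $w$ is latent, then $J_{A_{vw}}\ge(1-\delta/2)J_{D_{vw}}$ on $[\kappa,1-\kappa]$.*

*(iii) Every $\varphi\in\mathcal F(v,w)$ satisfies $|\alpha_v(\varphi)|\,\|\varphi\|_\infty\le C$, and at least one satisfies $\alpha_v(\varphi)^2\ge cI_\delta(v,w)$.*

**Proof** We use induction on $|B(v,w)|$.

*Leaves.* Let $w=i$ be a leaf, and regard the realized cut points as fixed. Each open cell has empirical mass at most $1/L$, hence true mass at most $2/L$. By (A3),

$$\mathrm E\big|g_i(X_i)-\mathrm E[g_i(X_i)\mid\text{cell}]\big|\le 2/(\kappa L).$$

Given the cell, resample a value from the marginal law of $X_i$ restricted to that cell. The resulting channel is within $C/L$ of the true leaf channel. Thus the true leaf channel is within $C/L$ of a processed version of the true cell channel.

By (E2), the true cell channel is within $CN\lambda$ of $P_n(U_{vi}\mid Z_v)$. Here pooling accounts for a mass of at most $N\lambda$. The true leaf channel has $J\ge c$ by (A3), so Lemma 6(b) proves (i).

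The same argument applies to $U_i^0$ if $L_0$ is a large constant. This column has at most $2L_0+1$ values and a channel with $J\ge c$. One of its centered indicators therefore has $|\alpha_v|\ge c$. These indicators are bounded by one, which proves (iii).

Now let $w$ be latent. Part (i) follows from (ii), (8), (9) and Lemma 6, so its constant does not deteriorate during the induction. We prove (ii) and (iii) in four steps.

*Step 1: the learned score.* Let $u\ne v$ be a latent neighbor of $w$, and let $u'$ be the neighbor chosen in the algorithm. Put

$$\ell=\mathrm E_n[\tilde\xi_u\mid U_{wu}],\qquad \ell'=\mathrm E_n[\tilde\xi_u\mid U_{wu'}],\qquad a=\|\ell\|,\qquad a'=\|\ell'\| .$$

The number $a^2$ is within constant factors of $J_{A_{wu}}$ on $\mathcal P$, so $a^2\ge c\tau$ by induction and (9). Part (i) for $(w,u')$, together with (8), gives $a'^2\ge c\tau$.

By (E4) at $u$, the empirical cross-covariance operator between functions of $U_{wu}$ and $U_{wu'}$ equals $\ell\otimes\ell'$ plus an operator of norm at most $\lambda$. Its largest singular value is at least $aa'-\lambda$. The component of its leading singular function $\varphi_u$ orthogonal to $\ell$ therefore has norm at most $\lambda/(aa'-\lambda)$. For a suitable sign $\sigma$, (6) gives

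$$\|\sigma\varphi_u-\ell/a\|\le\frac{C\lambda}{aa'}\le\zeta .$$

All cells have frequency at least $\lambda$, and $\|\ell\|_\infty\le C$. Consequently,

$$\|\varphi_u\|_\infty\le\frac Ca+\frac{C\sqrt\lambda}{aa'}\le\frac Ca,\qquad \frac a2\le|\alpha_u(\varphi_u)|\le a. \tag{10}$$

*Step 2: rounding.* We have $\|R_u-\varphi_u\|\le2\zeta$, so $\|\ell-\sigma aR_u\|\le3a\zeta$. Let $A'=P_n(R_u\mid Z_u)$, and fix $p\in\mathcal P$.

Under the channel $A_{wu}$ with prior $p$, the posterior is a $C$-Lipschitz function of $\ell$. The output law has density at most $C$ with respect to the empirical law of $U_{wu}$. Hence this posterior can be approximated by a function of $R_u$ with mean squared error at most $Ca^2\zeta^2$.

The loss of posterior variance on passing from $U_{wu}$ to $R_u$ is the smallest such mean squared error. Since $J_{A_{wu}}(p)\ge ca^2$, we obtain $J_{A'}\ge(1-C\zeta^2)J_{A_{wu}}$ on $\mathcal P$. By induction, and for $c_1$ small,

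$$J_{A'}\ge(1-\delta)J_{D_{wu}}\quad\text{on }[\kappa,1-\kappa].$$

The matrix $M_{wu}$ sends every prior into $[\kappa,1-\kappa]$. The damped matrix $M^\delta_{wu}$ is a mixture of $M_{wu}$, with weight $1-\delta$, and a matrix with equal rows. Lemma 6(c) and convexity now give

$$J_{M_{wu}A'}\ge(1-\delta)J_{M_{wu}D_{wu}}\ge J_{M^\delta_{wu}D_{wu}}\quad\text{on all of }(0,1). \tag{11}$$

*Step 3: combining the branches.* Apply (E3) at $w$ to the columns $U_{wu}$, $u\ne v$. Then apply (8), the rounding maps and pooling. The rounding maps depend on the data, but every map of the outputs contracts $\|\cdot\|$.

It follows that $A_{vw}$ is within $CN\lambda$ of a product channel. Its factors are $M_{wu}A'$ for the latent neighbors $u$, and the true cell channels for the leaves.

By (11) and Lemma 6(d), replacing each latent factor by $M_{wu}^\delta D_{wu}$ does not increase $J$. By the leaf case and Lemma 6(b), replacing the cell channels by the true leaf channels increases $J$ by at most $C/L$. The resulting product is $D_{vw}$. Thus, on $[\kappa,1-\kappa]$,

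$$J_{A_{vw}}\ge J_{D_{vw}}-CN\lambda-\frac CL\,1\{w\text{ has an adjacent leaf}\}.$$

If $w$ has an adjacent leaf, then $J_{D_{vw}}\ge c$. Now (6), (9) and a large choice of $C_1$ prove (ii).

*Step 4: the scores.* For a latent $u$, apply (E4) at $u$ to $U_{wu}$ and $Z_v$. Since $|\rho_{vu}|\ge\kappa^2$, (E1) and (10) give $ca\le|\alpha_v(\varphi_u)|\le2a$. This proves the first claim of (iii) for $\varphi_u$. For indicator scores it is immediate.

If $w$ has an adjacent leaf, one of that leaf's scores has $|\alpha_w|\ge c$, hence $|\alpha_v|\ge c$ by (E4) at $w$. Otherwise, Lemma 6(a), data processing and induction give

$$I_\delta(v,w)\le C\sum_{u\ne v}J_{D_{wu}}(p_u)\le C\max_{u\ne v}\alpha_v(\varphi_u)^2 .$$

This proves (iii). ∎

### B.4 The Final Estimates

We work on $\mathcal E$.

*Selection.* In Step 3 of the algorithm, let $\alpha^*$ be the largest value of $|\alpha_v|$ in the given branch. Let $\alpha^{**}$ be the largest value in the other branches. By (E4), the selected score satisfies $|\alpha_v(\varphi)|\alpha^{**}\ge\alpha^*\alpha^{**}-2\lambda$. Since $\alpha^*\alpha^{**}\ge c\tau$, we get $|\alpha_v(\varphi)|\ge\alpha^*/2$.

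Write $\alpha_j=\alpha_v(\varphi_j)$ for the selected scores. By Lemma 8, $\alpha_j^2$ is at least a constant times the damped information of branch $j$, and $\|\varphi_j\|_\infty\le C/|\alpha_j|$. Moreover $r_{jk}=\alpha_j\alpha_k(1+O(\lambda/\tau))$. Each ranking statistic is therefore within a factor two of $\alpha_j^2$. In particular,

$$\alpha_1^2\alpha_2^2\alpha_3^2\ge c\Lambda_v^\delta .$$

Label the states of $Z_v$ so that $\alpha_1>0$. Then every $\hat\alpha_j$ has the sign of $\alpha_j$.

*Class probabilities.* Put $\omega=\sqrt{t/(n\Lambda_v^\delta)}$. We may assume $\omega\le c$, since otherwise the bound is trivial.

Apply Lemma 7 to all pairs and triples of scores from the lists of distinct branches at $v$. There are boundedly many, so this covers the selected scores. Outside an event of probability $Ce^{-t}$, for distinct $j,k\le3$,

$$|r_{jk}-\alpha_j\alpha_k|+\big|\mathrm E_n\varphi_1\varphi_2\varphi_3-\alpha_1\alpha_2\alpha_3\mathrm E_n\tilde\xi_v^3\big|\le C\sqrt{\frac tn}+\frac{Ct}{n|\alpha_1\alpha_2\alpha_3|}\le C\omega|\alpha_1\alpha_2\alpha_3| .$$

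Hence $\hat\alpha_j=\alpha_j(1+O(\omega))$ for $j\le3$, and $\hat s_v=\mathrm E_n\tilde\xi_v^3+O(\omega)$. Hoeffding's inequality gives $\mathrm E_n\tilde\xi_v^3=s_v+O(\sqrt{t/n})$ outside a further event of probability $Ce^{-t}$. The map from $s_v$ to $p_v$ in (1) is Lipschitz, which proves the first bound.

*Leaf probabilities.* Lemma 7 gives

$$\mathrm E_n[1\{X_i\in D\}\varphi_j]=\alpha_j\big(\alpha_v(1\{X_i\in D\})+O(\omega)\big).$$

By the empirical version of (1), Step 6 is within $C\omega$ of $P_n(X_i\in D\mid Z_v=z)$. Hoeffding's inequality finishes this case.

*Edge correlations.* Put $\omega'=\sqrt{t/(n\Xi_{vw}^\delta)}$, and again assume $\omega'\le c$. For the branches $A',B'$, let $\alpha$ refer to $\alpha_w$. Each of the pairs $AB$, $A'B'$, $AB'$ and $BA'$ has a product of squared $\alpha$'s at least $c\Xi_{vw}^\delta$.

Let $\rho_n=\mathrm E_n\tilde\xi_v\tilde\xi_w$. Apply Lemma 7 at $v$ to the pair $(\varphi_A,\varphi_{B'})$, and at $w$ to the pair $(\tilde\xi_v,\varphi_{B'})$, again with a union bound over the lists. This gives

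$$r_{AB'}=\alpha_A\alpha_{B'}\big(\rho_n+O(\omega')\big).$$

The same holds for $r_{BA'}$. Similarly, $r_{AB}=\alpha_A\alpha_B(1+O(\omega'))$, and likewise for $r_{A'B'}$. Since $|\rho_n|\ge\kappa/2$, we obtain $|\hat\rho_{vw}|=|\rho_n|+O(\omega')$.

By (E4) at $v$ and at $w$, $r_{AA'}=\alpha_A\alpha_{A'}\rho_n+O(\lambda)$, so the sign of $\hat\rho_{vw}$ is correct. Hoeffding's inequality compares $\rho_n$ with $\rho_{vw}$.

Finally, replacing $t$ by $t+C$ turns each failure probability $Ce^{-t}$ into $e^{-t}$. ∎

## Appendix C. Proofs of Corollary 3, Theorem 4 and Proposition 5

**Proof of Corollary 3.** By (A1), every branch at $v$ contains a leaf within distance $1+\log_2m$ of $v$. Correlations multiply along paths, so (A2) and (A3) give $I(v,w)\ge m^{-C}$.

Damping resamples each of fewer than $m$ inner transitions with probability $\delta$. It therefore changes a branch channel by at most $2m\delta$. Lemma 6(b) gives $|I_\delta-I|\le Cm\delta$. Take $\delta$ and $\tau$ to be sufficiently small inverse powers of $m$. Then $I_\delta\ge I/2\ge\tau$ for all branches, and (4) follows from the assumed sample size. ∎

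**Proof of Theorem 4(a).** Work in the damped model, and put $\nu=2(1-\delta)^2\theta^2$. Let $w$ be latent. Let $\ell_1,\ell_2$ be the posterior means of $\xi_w$ given its two branches not containing $v$, and let $S$ be the sum of their informations.

By (1), $\mathrm E[(\ell_1+\ell_2)\xi_w]=S$ and $\mathrm E(\ell_1+\ell_2)^2\le S+S^2$. Therefore

$$\frac1{I_\delta(v,w)}\le\frac2\nu\Big(1+\frac1S\Big). \tag{12}$$

For a leaf $w$, we have $1/I_\delta(v,w)\le1/\kappa$.

If $\theta>1/\sqrt2$, choose a constant $\delta$ with $\nu>1$. Induction in (12) gives $1/I_\delta\le\max\{1/\kappa,\,2/(\nu-1)\}$. Theorem 2 then applies with constant $\tau$.

If $\theta<1/\sqrt2$, put $\beta=\log_2(1/\nu)$, $F=2/(1-\nu)$ and $G=F+1/\kappa$. We claim that a branch with $k$ leaves satisfies

$$1/I_\delta\le Gk^\beta-F .$$

This holds for $k=1$. The function $x\mapsto(Gx^\beta-F)^{-1}$ is convex on $[1,\infty)$, as its geometric series shows. By induction, $S\ge2/(G(k/2)^\beta-F)$. Then (12) is at most $Gk^\beta+(2-F)/\nu=Gk^\beta-F$, proving the claim.

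Take $\delta=1/(2\log m)$. Then $\beta\le\gamma+C/\log m$, so $I_\delta\ge cm^{-\gamma}$. Hence $\Lambda_v^\delta\ge cm^{-3\gamma}$ and $\Xi^\delta_{vw}\ge cm^{-2\gamma}$. With $\tau=cm^{-\gamma}$, we have $b\le C\log^2m$, and (4) is implied by each stated sample size. Theorem 2 completes the proof. ∎

**Proof of Theorem 4(b).** For a node $u$ of height $j<h$, let $S_u$ be $2^{-j/2}$ times the sum of the leaves below $u$. Correlations multiply along paths, so

$$\mathrm ES_u^2=1+\sum_{k=1}^j2^{k-1}\theta^{2k}\le C,\qquad \mathrm ES_uS_{u'}=(2\theta^2)^j\theta^{d},$$

where $u'\neq u$ also has height $j$ and lies at distance $d$ from $u$. Siblings have $d=2$, and all other pairs have $d\ge4$. Conditioning on a latent variable that separates the two sums, and using (A2), gives $\mathrm ES_u^2S_{u'}^2\le C$.

A median-of-means estimate has error at most $C\sqrt{t/n}$ with probability at least $1-e^{-t}$ when the variance is bounded and $n\ge Ct$ (Lugosi and Mendelson, 2019). With $n\ge C(2\theta^2)^{-2h}\log(m/\eta)$, all of these $O(m^2)$ moments are therefore estimated within $(2\theta^2)^j(\theta^2-\theta^4)/3$, with probability at least $1-\eta$.

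Starting from the leaves, declare two groups to be siblings when their estimate exceeds $(2\theta^2)^j(\theta^2+\theta^4)/2$, and merge them. By induction, only true groups are formed, and the three final groups are the branches at $o$. Finally, $(2\theta^2)^{-h}=(m/3)^\gamma$. ∎

**Proof of Theorem 4(c) and (d).** Take all class probabilities equal to $1/2$. Let each leaf be either a symmetric $\pm1$ variable with correlation $\theta$ with its parent, or $\theta\xi_v+\sqrt{1-\theta^2}\,N(0,1)$. For small $\kappa$, this model satisfies the assumptions with $2\kappa$.

In this model, informations are subadditive over the branches at a node (Evans et al., 2000). To see this, let $x,y$ be the posterior means from two disjoint sets of branches. Under the product of the marginal laws, they are independent and symmetric. Their joint information is the expectation of $(x+y)^2/(1+xy)$ under that product law. Averaging over the sign of $y$ turns the integrand into

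$$\frac{x^2+y^2-2x^2y^2}{1-x^2y^2}\le x^2+y^2 .$$

Crossing an inner edge multiplies the information by $\theta^2$. Thus every branch at $o$ has information at most $(2\theta^2)^h$, and $\Lambda_o\le Cm^{-3\gamma}$.

The node $o$ has no adjacent leaf. The perturbation in Theorem 1(a) changes $p_o$ but preserves all edge correlations and all conditional laws of the leaves. It therefore stays in $\mathcal B_m$. Taking $t=1/10$ proves (c).

For (d), apply (5) to the three chosen leaves only. Their law is unchanged unless they lie in three different branches at $o$. In that case each carries information at most $\theta^{2h}=(m/3)^{-\gamma-1}$, and the same testing argument applies. ∎

**Proof of Proposition 5.** Both models satisfy (A1)–(A3) for a small absolute $\kappa$.

For $p=1/2$, the subadditivity just proved bounds each branch information at $o$ by $(100\cdot0.09^2)^h=0.81^h$. Theorem 1(a) gives the lower bound.

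For $p=1/20000$, take $\delta=0.1$, so that the damped inner correlations equal $0.081$. Root any branch at its first node. Say that a leaf *fires* if it equals one, and that a latent node fires if at least two of its $100$ children fire. We claim that a latent node fires with probability at least $1/2$ in state one, and with probability at most $p$ in state zero.

By induction, each child fires with probability at least $0.04$ when its parent is in state one. It fires with probability at most $2p$ when its parent is in state zero. The children are conditionally independent, and

$$P\big(\mathrm{Bin}(100,0.04)\ge2\big)>\tfrac12,\qquad \binom{100}{2}(2p)^2\le p .$$

This proves the claim. Every damped branch information is therefore bounded below by an absolute constant, and Theorem 2 applies. ∎
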